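\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\That}{\widehat T_n}
\newcommand{\Dhat}{\widehat D_n}
\newcommand{\Sig}{\mathsf{\Sigma}}
\newcommand{\Sigd}{[\![\Sig]\!]_d}
\newcommand{\Eval}{\mathcal E_m^{\mathrm{val}}}
\newcommand{\Epow}{\mathcal E_m^{\mathrm{pow}}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\pto}{\xrightarrow{\ \P\ }}
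\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Conditional Independence Testing with Spectral Representations:\\
A Corrected Validity Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SpectralCIT tests conditional independence through the empirical partial covariance of learned features. The main theorem of \citet{frohlich} asserts that its statistic has a chi-squared null limit whenever the features are sub-Gaussian and asymptotically orthonormal. That statement cannot be proved as printed, because it is false: for one null distribution on 27 points, it fails for every learning algorithm that meets its hypotheses. We prove a sharp replacement. The chi-squared limit holds if and only if a bias matrix is negligible and an explicit covariance matrix tends to the identity. Sufficiency follows from one algebraic identity and the central limit argument for i.i.d.\ sums, with no analysis of $n\times n$ matrices. The same identity gives the accompanying power theorem at its original rate.
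\end{abstract}

\section{Introduction}

A conditional independence (CI) test observes independent copies of a triple $(X,Y,Z)$ and must accept or reject
\[
\mathcal H_0:\ X\indep Y\mid Z .
\]
For continuous $Z$, a test that holds its level over the whole null has only trivial power \citep{shah}. It therefore matters exactly which assumptions a given test needs.

The \textbf{SpectralCIT} test of \citet{frohlich} learns $d$ features of $X$, $d$ features of $(Y,Z)$ and $2d$ features of $Z$ from $m$ observations. It then computes a statistic $\That$ from $n$ fresh ones. Their main theorem says that, under $\mathcal H_0$, light tails and approximate orthonormality of the features make $\That$ asymptotically $\chi^2(d^2)$. The argument diagonalizes an $n\times n$ residual matrix and replaces it by a projection. It then bounds four-index sums, controls the diagonal and off-diagonal parts of the projection separately, and checks a Lindeberg condition.

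\medskip\noindent{\bf From residual matrices to a quadratic identity.}
The matrix inside $\That$ is a quadratic polynomial in one sample covariance matrix of fixed size. Expanding the polynomial leaves an i.i.d.\ average and a remainder of order $1/n$. This is the classical delta method, and \citet{strobl} treat a related statistic with fixed features in a similar way. It removes all the steps just listed. It also displays the mean and covariance of the limit, which orthonormality does not determine.

\medskip\noindent{\bf Contributions.}\\
{\bf i.} We give a short proof of the chi-squared limit under two conditions, and show that both are necessary. The proof thus covers every distribution and learner for which the original theorem is true.\\
{\bf ii.} We derive the power theorem from the same identity, with no added hypothesis.\\
{\bf iii.} We refute the validity theorem as printed. One example applies to every learner. In another, exact minimizers of the population training objectives give a type I error tending to one.

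\medskip\noindent{\bf Paper organization.}
Section~\ref{sec:bg} sets up the test and recalls the original claim. Section~\ref{sec:lin} gives the expansion, and Section~\ref{sec:main} the theorems. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:rel} discusses earlier work. Complete proofs are in Appendices~\ref{app:main} and~\ref{app:ex}.

\section{Background}\label{sec:bg}

\noindent{\bf Notation.}
We write $\norm{\cdot}$ for the Euclidean or operator norm, $\fro{\cdot}$ for the Frobenius norm, and $\dto$ for convergence in distribution. A $d\times d$ matrix is identified with a vector in $\R^{d^2}$ when convenient. The symbols $\E_m$, $\P_m$ and $\Cov_m$ indicate conditioning on the training sample and on any randomness used in training. In limit statements $d$ is fixed.

\medskip\noindent{\bf Learned features.}
A \emph{learner} turns the training sample into maps $u,v,w$ with values in $\R^d,\R^d,\R^{2d}$. For a fresh observation, let $U,V,W$ be $u(X),v(Y,Z),w(Z)$ minus their $\E_m$-means. Put $F=(U,V,W)\in\R^{4d}$ and $C_{AB}=\E_m[AB^\top]$. The departure from orthonormality is
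\[
\Eval=\max\{\norm{C_{UU}-I_d},\ \norm{C_{VV}-I_d},\ \norm{C_{WW}-I_{2d}}\}.
\]

\begin{assumption}\label{ass}
There is a constant $K$ such that $\E_m\exp(\langle a,F\rangle^2/K^2)\le2$ for all $m$ and all unit vectors $a\in\R^{4d}$.
\end{assumption}

Assumption 4.1 of \citet{frohlich} asks that the norms of the three feature vectors be sub-Gaussian with a fixed constant. By the triangle inequality for the sub-Gaussian norm, it implies ours up to an absolute factor in $K$. For limit statements we use only that $\E_m\norm F^6$ is bounded. It is enough to have this on a training event of probability tending to one, since changing the features off that event changes no limit.

\medskip\noindent{\bf The test.}
On the test sample, let $\widehat C_{AB}=\frac1n\sum_{i=1}^n(A_i-\bar A)(B_i-\bar B)^\top$. These matrices are unaffected by the population centering above. Set
\[
\Dhat=\widehat C_{UV}-\widehat C_{UW}\widehat C_{WV},\qquad \That=n\fro{\Dhat}^2 .
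\]
The critical value $c_\alpha$ is the $1-\alpha$ quantile of $\chi^2(d^2)$. This choice rests on the following statement.

\begin{claim}[{\citealp[Theorem 4.1]{frohlich}}]
If $\mathcal H_0$ holds, the features are sub-Gaussian, and $\Eval\to0$, then $\That\dto\chi^2(d^2)$ as $m,n\to\infty$.
\end{claim}

\noindent{\bf Partial covariance operator.}
The operator $\Sig:L^2(Y,Z)\to L^2(X)$ that the learner targets is given by
\[
\langle f,\Sig h\rangle=\Cov\big(f(X),\ h(Y,Z)-\E[h(Y,Z)\mid Z]\big).
\]
By Cauchy--Schwarz, $\norm\Sig\le1$. When $\Sig$ is compact, $\sigma_1\ge\sigma_2\ge\cdots$ are its singular values and $\Sigd$ is its rank-$d$ truncation.

\section{Linearizing the Empirical Partial Covariance}\label{sec:lin}

\noindent{\bf The identity.}
Let $D_m=C_{UV}-C_{UW}C_{WV}$, and let $\Delta=\widehat C_{FF}-C_{FF}$, with blocks $\Delta_{UV},\Delta_{UW},\Delta_{WV}$. Multiplying out gives
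\begin{equation}\label{eq:id}
\Dhat-D_m=\big(\Delta_{UV}-\Delta_{UW}C_{WV}-C_{UW}\Delta_{WV}\big)-\Delta_{UW}\Delta_{WV}.
\end{equation}
The bracket is linear in $\Delta$. Its value at $FF^\top$, and the covariance of that value, are
\begin{equation}\label{eq:xi}
\xi=UV^\top-UW^\top C_{WV}-C_{UW}WV^\top,\qquad \Gamma_m=\Cov_m(\xi)\in\R^{d^2\times d^2}.
\end{equation}

\noindent{\bf A Gaussian surrogate.}
Take $g\sim\mathcal N(0,I_{d^2})$ independent of everything else, and put
\[
T_n^*=\norm{\sqrt n\,D_m+\Gamma_m^{1/2}g}^2 .
\]

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, for each $t>0$ there is $C=C(K,d,t)$ such that
\[
\big|\E e^{-t\That}-\E e^{-tT_n^*}\big|\le C/\sqrt n\qquad\text{for all }m,n .
\]
Hence, along any sequence of pairs $(m,n)$ with $n\to\infty$, if one of $\That$ and $T_n^*$ converges in distribution, then the other converges to the same limit.
\end{lemma}

\section{Validity and Power with Spectral Representations}\label{sec:main}

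\noindent{\bf Validity.}
The Claim puts no restriction on how $m$ and $n$ grow. We treat that case, and also the case in which the test size is capped in terms of the training size.

\begin{theorem}[Validity]\label{thm:val}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(a)] Let $\bar n_m\to\infty$ be positive integers. Then $\That\dto\chi^2(d^2)$ along every sequence $n=n_m\to\infty$ with $n_m\le\bar n_m$ if and only if
\begin{equation}\label{eq:cond}
\bar n_m\fro{D_m}^2\pto0\qquad\text{and}\qquad\Gamma_m\pto I_{d^2}.
\end{equation}
\item[(b)] $\That\dto\chi^2(d^2)$ as $m,n\to\infty$ without restriction if and only if $\P(D_m\neq0)\to0$ and $\Gamma_m\pto I_{d^2}$.
\end{enumerate}
\end{theorem}

The null hypothesis and orthonormality matter only as ways of verifying \eqref{eq:cond}. To complete them to a sufficient set of hypotheses, measure how the first two conditional moments of $U$ vary with $Z$:
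\[
r_U^2=\E_m\norm{\E_m[U\mid Z]}^2,\qquad h_U^2=\E_m\fro{\E_m[UU^\top\mid Z]-C_{UU}}^2 .
\]
Define $r_V$ and $h_V$ in the same way.

\begin{corollary}\label{cor}
Suppose Assumption~\ref{ass} and $\mathcal H_0$ hold and $\Eval\pto0$. If $n=n_m\to\infty$ and
\[
r_U+r_V+\sqrt n\,r_Ur_V+h_Uh_V\pto0,
\]
then $\That\dto\chi^2(d^2)$.
\end{corollary}

\noindent{\bf Power.}
Define $\mathsf U:\R^d\to L^2(X)$ by $\mathsf Ua=\langle a,U\rangle$, and $\mathsf V:\R^d\to L^2(Y,Z)$ likewise. Let $\Epow=\norm{\Sigd-\mathsf UD_m\mathsf V^*}$.

\begin{theorem}[Power]\label{thm:pow}
Suppose Assumption~\ref{ass} holds, $\Sig$ is Hilbert--Schmidt, and $\sum_{j\le d}\sigma_j^2\ge\hs\Sig^2/2$. Let $\alpha,\delta\in(0,1)$. There is $c=c(K,\alpha)$ such that $\P_m(\That>c_\alpha)\ge1-\delta$ whenever
\begin{equation}\label{eq:sep}
\hs\Sig^2\ \ge\ \epsilon_n^2\ \ge\ c\Big(d\,(\Epow)^2+\frac{d^2+d\log(1/\delta)}n\Big).
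\end{equation}
\end{theorem}

This is Theorem 4.2 of \citet{frohlich}, read with the conventions of its proof in their Appendix B.9. There the middle matrix in $\Epow$ is $D_m$, the threshold $\epsilon_n>0$ bounds the norm of $\Sig$ rather than its square, and the constant involves $K$ and $\alpha$.

\section{Counterexamples}\label{sec:ex}

Each condition in \eqref{eq:cond} can fail under the hypotheses of the Claim. Both examples live on finite sets, so the absolute continuity and compactness assumptions of \citet{frohlich} are automatic.

\medskip\noindent{\bf Wrong variance for every learner.}
Let $Z$ be uniform on $\{0,1,2\}$. Given $Z$, generate $X$ and $Y$ independently: each copies $Z$ with probability $3/4$, and is otherwise drawn uniformly from $\{0,1,2\}$. Then $\mathcal H_0$ holds and all 27 outcomes have positive probability.

\begin{proposition}\label{prop:var}
Take this distribution and $d=1$. Every learner with $\Eval\pto0$ has centered features bounded by a fixed constant with probability tending to one, and satisfies
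\[
\Gamma_m\le5/8+o_\P(1).
\]
Hence the conclusion of the Claim fails, with or without a cap on $n$. Moreover, $\Eval\pto0$ holds for every learner whose output is whitened on the training sample with probability tending to one.
\end{proposition}

Whitening is the last step of the SpectralCIT training algorithm. So no property of the architecture or the optimizer can restore the Claim.

\medskip\noindent{\bf Type I error tending to one.}
Let $S$ and $S'$ be independent and uniform on $\{\pm1\}^d$ and $\{\pm1\}^{2d}$. Put $Z=(S,S')$ and $X=Y=S$, and use the features $U=X$, $V=Y$, $W=S'$.

\begin{proposition}\label{prop:bias}
For every $d$, this example satisfies $\mathcal H_0$, the features are bounded, and $\Eval=0$. They are also global minimizers of the population training objectives of \citet[Appendix A]{frohlich}. Yet $\That/n\to d$ almost surely, so the rejection probability tends to one however $m$ and $n$ grow.
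\end{proposition}

\noindent{\bf Where the original argument fails.}
Appendix B.4 of \citet{frohlich} uses conditional independence to equate $\E_m[UU^\top\otimes VV^\top]$ with $C_{UU}\otimes C_{VV}$. Conditional independence gives only
\[
\E_m[UU^\top\otimes VV^\top]=\E_m\big[\E_m[UU^\top\mid Z]\otimes\E_m[VV^\top\mid Z]\big].
\]
Their Appendices B.7 and B.8 also treat the products $U_iV_i^\top$ as centered, and treat a projection built from the $Z_i$ as nonrandom. Neither step is justified when $U$ and $V$ depend on $Z$.

\section{Related Work}\label{sec:rel}

\noindent{\bf Limit laws for partial covariances.}
The large-sample theory of partial correlations without normality is classical; see \citet{steiger}. The closest proof to ours is that of \citet[Theorem 1]{strobl}. For fixed features with zero partial covariance, they obtain a weighted chi-squared limit from the central limit theorem for sample covariances and continuous mapping. Their statistic inverts a regularized $\widehat C_{WW}$, so its limiting covariance differs from \eqref{eq:xi}. Lemma~\ref{lem} follows the same idea, and uses the replacement method of \citet{lindeberg} to make it uniform over features that change with $m$. We claim no novelty for these tools. We know of no other proof, refutation or correction of the Claim.

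\medskip\noindent{\bf Failures of calibration.}
Both mechanisms in Section~\ref{sec:ex} are known for other tests. \citet[Example 1 and Section 3.1]{shah} note that the variance of a product of conditionally independent residuals need not be the product of their variances. The condition on $\sqrt n\,r_Ur_V$ in Corollary~\ref{cor} is modeled on their product-rate condition. \citet{he} trace type I errors of kernel tests to errors in conditional mean estimates. \citet{thams} quantify the bias caused by conditioning on an embedding of $Z$, and Proposition~\ref{prop:bias} is an instance of that effect. \citet{sutherland} shows that pointwise asymptotic level is incompatible with consistency against all alternatives having a density. That result does not decide the Claim, which makes no assertion about power.

\section{Conclusions}

The asymptotic behavior of SpectralCIT is governed by two matrices, $D_m$ and $\Gamma_m$, both visible in identity \eqref{eq:id}. The identity yields the exact conditions for a chi-squared limit, and it yields the power bound. Whitening the features ensures neither condition.

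\medskip\noindent{\bf Limitations.}
Theorem~\ref{thm:val} corrects the printed validity theorem and does not prove it as stated. We do not determine for which distributions the training algorithm achieves \eqref{eq:cond}. We also do not analyze growing $d$ under the null, or the dimension pruning used in the original experiments.

\begin{thebibliography}{99}

\bibitem[Feller(1971)]{feller}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.

\bibitem[Fr\"ohlich et~al.(2025)]{frohlich}
A.~Fr\"ohlich, V.~Kosti\'c, K.~Lounici, D.~Perazzo, D.~Tiezzi, and M.~Pontil. Toward scalable and valid conditional independence testing with spectral representations. arXiv:2512.19510, 2025. Numbering follows the ICML 2026 version.

\bibitem[He et~al.(2025)]{he}
Z.~He, R.~Pogodin, Y.~Li, N.~Deka, A.~Gretton, and D.~J. Sutherland. On the hardness of conditional independence testing in practice. \emph{NeurIPS}, 2025.

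\bibitem[Lindeberg(1922)]{lindeberg}
J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15:211--225, 1922.

\bibitem[Shah and Peters(2020)]{shah}
R.~D. Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48(3):1514--1538, 2020.

\bibitem[Steiger and Browne(1984)]{steiger}
J.~H. Steiger and M.~W. Browne. The comparison of interdependent correlations between optimal linear composites. \emph{Psychometrika}, 49:11--24, 1984.

\bibitem[Strobl et~al.(2019)]{strobl}
E.~V. Strobl, K.~Zhang, and S.~Visweswaran. Approximate kernel-based conditional independence tests for fast non-parametric causal discovery. \emph{J. Causal Inference}, 7(1), 2019. Numbering follows arXiv:1702.03877.

\bibitem[Sutherland(2026)]{sutherland}
D.~J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.

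\bibitem[Thams and Lundborg(2026)]{thams}
N.~Thams and A.~R. Lundborg. Embedding-bias in conditional independence testing. arXiv:2610.11584, 2026.

\bibitem[Vershynin(2012)]{vershynin}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, pp.~210--268. Cambridge University Press, 2012.

\end{thebibliography}

\appendix

\section{Proofs of the Validity and Power Results}\label{app:main}

\subsection{Background results}

We use two textbook facts. The second is needed only for power.

\medskip\noindent{\bf Continuity theorem} \citep[Section XIII.1]{feller}. Nonnegative random variables satisfy $A_j\dto A$ if and only if $\E e^{-tA_j}\to\E e^{-tA}$ for all $t>0$.

\medskip\noindent{\bf Sample second moments} \citep[Theorem 5.39 and Remark 5.40]{vershynin}. Let $G_1,\dots,G_n\in\R^p$ be i.i.d., and suppose $\langle a,G_1\rangle$ has sub-Gaussian norm at most $L$ for every unit vector $a$. There are $C_L,c_L>0$, depending only on $L$, such that for each $s\ge0$, with probability at least $1-2e^{-c_Ls^2}$,
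\begin{equation}\label{eq:conc}
\Big\lVert\frac1n\sum_iG_iG_i^\top-\E G_1G_1^\top\Big\rVert\le\max(\eta,\eta^2),\qquad\eta=\frac{C_L\sqrt p+s}{\sqrt n}.
\end{equation}

In the next three proofs, $C$ denotes constants that depend only on $K$, $d$ and $t$. Assumption~\ref{ass} gives $\E_m\norm F^6\le C$. Hence $\E_m\fro\xi^3\le C$ and $\norm{\Gamma_m}\le C$.

\subsection{Proof of Lemma~\ref{lem}}

Work conditionally on training, so that the $F_i$ are i.i.d.\ and centered. We have
\begin{equation}\label{eq:Delta}
\Delta=\frac1n\sum_i(F_iF_i^\top-C_{FF})-\bar F\bar F^\top .
\end{equation}
Expanding moments of centered i.i.d.\ averages gives $\E_m\norm{\bar F}^4\le C/n^2$, and then $\E_m\fro\Delta^2\le C/n$. Substituting \eqref{eq:Delta} into the bracket of \eqref{eq:id} yields
\[
\sqrt n\,\Dhat=\sqrt n\,D_m+\frac1{\sqrt n}\sum_i(\xi_i-\E_m\xi)+R,\qquad
\fro R\le C\sqrt n\,\big(\norm{\bar F}^2+\fro\Delta^2\big).
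\]
Thus $\E_m\fro R\le C/\sqrt n$.

The function $f(x)=e^{-t\norm x^2}$ has bounded derivatives of orders one to three, and $e^{-t\That}=f(\sqrt n\,\Dhat)$. Deleting $R$ therefore changes $\E_mf$ by at most $C/\sqrt n$. Now replace the vectors $\xi_i-\E_m\xi$, one at a time, by independent $\mathcal N(0,\Gamma_m)$ vectors. At each step, expand $f$ to second order about the sum of all the other terms. The old and new vectors are independent of that sum and have the same mean and covariance, so the expected Taylor polynomials agree. Each expected remainder is at most $Cn^{-3/2}$ in absolute value, by the third moment bound.

After $n$ steps, the argument of $f$ has the conditional law of $\sqrt n\,D_m+\Gamma_m^{1/2}g$, and the total error is at most $C/\sqrt n$. Averaging over training proves the bound. The continuity theorem gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:val}}

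By Lemma~\ref{lem}, we may replace $\That$ by $T_n^*$ throughout. Write $k=d^2$.

\medskip\noindent{\bf Sufficiency.}
In both (a) and (b), the conditions give $\sqrt n\,D_m\pto0$ and $\Gamma_m^{1/2}\pto I_k$. Hence $T_n^*\pto\norm g^2\sim\chi^2(k)$.

\medskip\noindent{\bf Necessity in (a).}
First take $n=\bar n_m$. The sequence $T_n^*$ is tight and $\sqrt n\fro{D_m}\le\sqrt{T_n^*}+C\norm g$. So $\bar n_m\fro{D_m}^2=O_\P(1)$.

Next take $n=\lceil\bar n_m^{1/2}\rceil$. Now $\sqrt n\,D_m\pto0$, so $Q_m=g^\top\Gamma_mg\dto\chi^2(k)$. Since $0\le Q_m\le C\norm g^2$, the first two moments converge as well: $\E Q_m\to k$ and $\Var Q_m\to2k$. Given training, $Q_m$ has mean $\tr\Gamma_m$ and variance $2\tr(\Gamma_m^2)$. The law of total variance gives
\[
\E\fro{\Gamma_m-I_k}^2=\E\tr(\Gamma_m^2)-2\,\E\tr\Gamma_m+k\le\tfrac12\Var Q_m-2\,\E Q_m+k\longrightarrow0 .
\]

Finally return to $n=\bar n_m$. Since $\Gamma_m\pto I_k$, we get $\norm{\sqrt n\,D_m+g}^2\dto\chi^2(k)$. A Gaussian integral gives
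\[
\E e^{-\norm{\sqrt nD_m+g}^2/2}=2^{-k/2}\,\E e^{-n\fro{D_m}^2/4}.
\]
The left side tends to $2^{-k/2}$, which forces $\bar n_m\fro{D_m}^2\pto0$.

\medskip\noindent{\bf Necessity in (b).}
Choose $\bar n_m\ge m$ so large that $\P(\bar n_m\fro{D_m}^2>1)\ge\frac12\P(D_m\ne0)$, and apply (a). \qed

\subsection{Proof of Corollary~\ref{cor}}

Since $W$ is a function of $Z$, conditioning on $Z$ and applying Cauchy--Schwarz gives $\fro{C_{UW}}\le Cr_U$ and $\fro{C_{WV}}\le Cr_V$. Under $\mathcal H_0$, the vectors $U$ and $V$ are independent given $Z$, so also $\fro{C_{UV}}\le r_Ur_V$. Thus $\sqrt n\fro{D_m}\le C\sqrt n\,r_Ur_V\pto0$.

The same bounds give $\E_m\fro{\xi-\E_m\xi-UV^\top}^2\le C(r_U+r_V)^2$. So the entry of $\Gamma_m$ indexed by $(i,j),(i',j')$ differs by $o_\P(1)$ from
\[
\E_m[U_iU_{i'}V_jV_{j'}]=\E_m\big[\E_m[U_iU_{i'}\mid Z]\;\E_m[V_jV_{j'}\mid Z]\big],
\]
where subscripts now denote coordinates. By Cauchy--Schwarz, this is within $h_Uh_V$ of $(C_{UU})_{ii'}(C_{VV})_{jj'}$. As $\Eval\pto0$, we conclude that $\Gamma_m\pto I_{d^2}$. Apply Theorem~\ref{thm:val}(a) with $\bar n_m=n_m$. \qed

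\subsection{Proof of Theorem~\ref{thm:pow}}

Here $C$ depends only on $K$. Take $c\ge50$ and put $\rho^2=(d+\log(1/\delta))/n$. Since $\sigma_j\le1$, we have $\hs\Sig^2\le2d$. So \eqref{eq:sep} gives $d\rho^2\le\epsilon_n^2/c\le2d/c$, and in particular $\rho\le1$. Assumption~\ref{ass} and $e^x\ge1+x$ give $\norm{C_{FF}}\le K^2$, whence $\norm{\mathsf U},\norm{\mathsf V}\le K$.

\medskip\noindent{\bf Signal.}
The operator $\Sigd-\mathsf UD_m\mathsf V^*$ has rank at most $2d$. Therefore
\[
K^2\fro{D_m}\ge\hs{\mathsf UD_m\mathsf V^*}\ge\hs{\Sigd}-\sqrt{2d}\,\Epow\ge\big(\sqrt{1/2}-\sqrt{2/c}\,\big)\epsilon_n\ge\epsilon_n/2 .
\]

\noindent{\bf Noise.}
Apply \eqref{eq:conc} to $G_i=(1,F_i)\in\R^{4d+1}$ with $s^2=\log(2/\delta)/c_L$. With $\P_m$-probability at least $1-\delta$, both $\bar F$ and the average in \eqref{eq:Delta} have norm at most $C\rho$. On this event $\norm\Delta\le C\rho$, since $\rho\le1$. Then \eqref{eq:id} gives
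\[
\fro{\Dhat-D_m}\le\sqrt d\,\big((1+2K^2)\norm\Delta+\norm\Delta^2\big)\le C\sqrt d\,\rho\le C\epsilon_n/\sqrt c .
\]

For $c$ large in terms of $K$, the two bounds give $\fro{\Dhat}\ge\epsilon_n/(4K^2)$, and so $\That\ge cd^2/(16K^4)$. Markov's inequality gives $c_\alpha\le d^2/\alpha$. Taking also $c>16K^4/\alpha$ finishes the proof. \qed

\section{Proofs for the Counterexamples}\label{app:ex}

\subsection{Proof of Proposition~\ref{prop:var}}

\noindent{\bf Orthonormal features.}
Fix centered features with $\Eval=0$, and drop the subscript $m$. The two coordinates of $W$ form an orthonormal basis of the centered functions of $Z$. Hence $C_{UW}W=\E[U\mid Z]=:a$ and $W^\top C_{WV}=\E[V\mid Z]=:b$, and \eqref{eq:xi} becomes
\[
\xi=(U-a)(V-b)-ab .
\]
By conditional independence, the first product has mean zero given $Z$, and
\[
\Gamma=\E\big[\Var(U\mid Z)\Var(V\mid Z)\big]+\Var(ab).
\]

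A centered function of $Z$ with variance $s^2$ has the form $\sqrt2\,s\cos(2\pi Z/3+\phi)$. Its square is therefore at most $2s^2$. The product of two such functions, with parameters $(s,\phi)$ and $(s',\phi')$, is a constant plus $ss'\cos(4\pi Z/3+\phi+\phi')$. This product has variance $(ss')^2/2$.

Write $U=u(X)$. Since $X$ is uniform, $u(Z)$ is centered with variance one. The copying rule gives
\[
a=\tfrac34u(Z),\qquad\Var(U\mid Z)=\tfrac34u(Z)^2+\tfrac14-\tfrac9{16}u(Z)^2\le\tfrac14+\tfrac3{16}\cdot2=\tfrac58 .
\]
With $\beta=\Var b\in[0,1]$, we have $\E\Var(V\mid Z)=1-\beta$. So
\[
\Gamma\le\tfrac58(1-\beta)+\tfrac9{32}\beta\le\tfrac58 .
\]

\noindent{\bf Nearly orthonormal features.}
The sample space is finite and every point has positive mass. The centered feature triples with $\Eval\le1$ thus form a compact subset of a finite-dimensional space. In particular they are uniformly bounded. Both $\Gamma_m$ and $\Eval$ are continuous functions of the triple. By compactness, $\Eval\pto0$ implies $\Gamma_m\le5/8+o_\P(1)$. The covariance condition of Theorem~\ref{thm:val} therefore fails, in both (a) and (b).

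\medskip\noindent{\bf Whitened features.}
Let $\eta_m$ be the largest relative error among the 27 training frequencies. The law of large numbers gives $\eta_m\pto0$. Because $\Var f=\min_{x\in\R}\E(f-x)^2$, the training variance of every function lies between $1-\eta_m$ and $1+\eta_m$ times its true variance. A whitened feature vector has training variance one in each unit direction. Hence $\Eval\le\eta_m/(1-\eta_m)$ whenever the features are whitened and $\eta_m<1$. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}

Since $X$ is a function of $Z$, the null holds and $\Sig=0$. Each feature vector consists of independent signs, so it is bounded and $\Eval=0$. Also $C_{UV}=I_d$ and $C_{UW}=0$. The strong law gives $\Dhat\to I_d$, and so $\That/n\to d$.

It remains to check optimality. When $\Sig=0$, the outer population objective of \citet{frohlich} is $\hs{\mathsf UM\mathsf V^*}^2$ plus a nonnegative orthonormality penalty, where $M$ is a weight matrix. Our features with $M=0$ attain its minimum, zero. When $M=0$, the inner objective is $\tr(C_{WW}NC_{WW}N^\top)\ge0$ plus such a penalty, where $N$ is a second weight matrix. Our $W$ with $N=0$ attains zero as well. \qed

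\end{document}
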